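\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{defa}{Definition}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}} \newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}} \newcommand{\bw}{\mathbf{w}} \newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}} \newcommand{\bu}{\mathbf{u}} \newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}} \newcommand{\be}{\mathbf{e}} \newcommand{\bt}{\mathbf{t}}
\newcommand{\E}{\mathbf{E}} \newcommand{\PP}{\mathbf{P}} \newcommand{\Id}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}} \newcommand{\I}{\mathbb{I}} \newcommand{\CC}{\mathcal{C}}
\newcommand{\fc}{\mathfrak{c}} \newcommand{\fq}{\mathfrak{q}}
\DeclareMathOperator{\tr}{tr} \DeclareMathOperator{\rad}{rad}
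\DeclareMathOperator{\dv}{div} \DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Model Inference from the Extreme Differences of a Single Corrupted Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Hovakimyan, Voulgaris and Sha infer a linear system by least squares on a selected set of differences of observed states. We ask whether the selection alone can remove the error caused by observation noise. A selection made before the data are seen cannot. A selection made afterwards can, even if an attacker who knows the whole trajectory moves every observation by up to $b$. For a stable system with Gaussian process noise and no inputs, we show that 1) least squares on about $\ln N$ differences, chosen from $N$ samples by a determinant criterion, has error $O(b/\sqrt{\ln N})$; 2) the sample complexity in dimension $n$, for accuracy $\phi$ and confidence $1-\delta$, is of order $(n+\ln\frac1\delta)\phi^{-2}e^{\Theta(b^2/\phi^2)}$; and 3) for fixed $n$ and small $\delta$, the minimax error in any matrix norm is asymptotic to $b\kappa/\sqrt{2\ln N}$, where $\kappa$ is given by a variational formula. The exact constant comes from a nonlinear coupling of Gaussian trajectories that is asymptotically optimal in the supremum norm.
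\end{abstract}

\begin{IEEEkeywords}
Data selection, false data injection, least squares, optimal coupling, sample complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{controller} that updates its model during operation has to trust its sensors. Sensor errors may drift, depend on the state, or be injected by an attacker, and often only their size is known. Such errors do not average out, so a longer record need not give a better model.

Motivated in part by false data injection, Mao, Hovakimyan, Voulgaris and Sha \cite{mao} place two processors ahead of ordinary least squares. The first forms differences of observations, which cancels a constant sensor bias. The second, their \emph{redundant data processor}, decides which of the quadratically many differences to keep. They make this decision from prior constants, by optimizing a bound. Their architecture raises a question that appears not to have been asked: \emph{can the choice of differences, by itself, drive the model error to zero?} Earlier work on noisy observations falls into two groups, according to what it assumes about the noise.

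\emph{Inference under stochastic noise} uses independence. With exact state observations, least squares has the rate $\sqrt{n/N}$ for stable systems, up to logarithmic and system-dependent factors \cite{simchowitz18,jedra}. Zhang et al.\ \cite{zhang} recover this rate under i.i.d.\ observation noise, by instrumental variables when the system matrix is invertible and by bias compensation when the noise covariance is available. Lyu, Kang and Li \cite{lyu} treat sparse matrices and isotropic Gaussian noise. In econometrics, differences of several fixed lengths have long been combined to correct measurement error \cite{griliches}. These methods read the model from second moments, which a bounded attacker can falsify (Proposition~\ref{p:fixed}).

\emph{Inference under adversarial noise} has relied on some other advantage over the attacker. Simchowitz, Boczar and Recht \cite{simchowitz19} allow bounded noise at every step, but they apply known random inputs to which the attacker reacts only after a delay. Outlier models leave some of the steps unattacked \cite{yalcin,kim}. Every sample may be moved under Wasserstein contamination, for which Liu and Loh \cite{liu} and Chao and Dobriban \cite{chao} determine minimax risks with independent data. Those risks do not vanish as the sample grows.

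Here there are no inputs, every observation may be corrupted, and the attacker may see the future. The inference can still succeed because a Gaussian trajectory makes excursions of size $\sqrt{2\ln N}$, while the corruption stays bounded. The excursions trace an ellipsoid \cite{goodman,davydov} that determines the system matrix. The use of extreme data goes back to grouping estimators \cite{wald} and identification at infinity \cite{chamberlain}, and it appears in ellipsoidal estimates of correlation \cite{titterington} and D-optimal subsampling \cite{wang}. We know of no earlier consistency theorem, or minimax rate, for the present problem. We prove the following.
\begin{itemize}
\item Every data-independent selection has an error floor, already under i.i.d.\ bounded noise. In contrast, the estimator of \cite{mao} is consistent under arbitrary bounded noise if its differences are selected by a determinant criterion. The rule needs no knowledge of the system or of the noise bound (Theorem~\ref{t:det}).
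\item We give nonasymptotic upper and lower sample-complexity bounds. The attacker multiplies the noiseless sample complexity by $e^{\Theta(b^2/\phi^2)}$, a factor that does not depend on the dimension (Theorem~\ref{t:sc}).
\item We determine the exact constant in this exponent, in any matrix norm (Theorem~\ref{t:exact}). The main step shows that, to first order, nearby systems whose extreme excursions are compatible can be made to produce the same record (Proposition~\ref{p:couple}).
\end{itemize}

Section II sets up the problem, and Section III compares fixed and data-dependent selections. Section IV gives the sample complexity, Section V the exact constant, and Section VI an example. Section VII concludes. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\le$ for the semidefinite order on symmetric matrices. For a sequence $\bc=(\bc_k)$ of vectors in $\R^n$,
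\[
\|\bc\|_1\triangleq\sum_k\|\bc_k\|,\qquad \|\bc\|^2\triangleq\sum_k\|\bc_k\|^2,\qquad \|\bc\|_\infty\triangleq\max_k\|\bc_k\|.
\]
The letter $\xi$ denotes a standard normal variable, and $\fc$ a positive universal constant that may change from line to line. Throughout,
\[
L\triangleq\sqrt{2\ln N}.
\]
``With high probability'' means with probability tending to one as $N\to\infty$.

\subsection{Problem Formulation}
We observe $\br(1),\ldots,\br(N+1)$ from the plant of \cite{mao}:
\begin{equation}\label{e:plant}
\bx(k+1)=A\bx(k)+\mathbf a+\bff(k),\qquad \br(k)=\bx(k)+\bw(k),\qquad \bx(k)\in\R^n.
\end{equation}

\begin{asm}\label{a:main}
The quantities $A$, $\mathbf a$, $\Sigma$ and $\mu$ are unknown, and:
\begin{enumerate}
\item $A$ has spectral radius below one, the $\bff(k)$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma>0$, and $(\bx(k))_{k\in\mathbb Z}$ is stationary;
\item $\|\bw(k)-\mu\|\le b$ for all $k$, where $\mu\in\R^n$.
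\end{enumerate}
\end{asm}

Noise satisfying 2) is called \emph{admissible}. It may depend on the system, on the entire trajectory and on extra randomness, and $b$ need not be small. Put $\theta\triangleq(A,\Sigma)$. A \emph{parameter set} $\Theta$ is a set of such pairs satisfying 1).

\begin{defa}
An estimator $\widehat A$ is $(\phi,\delta)$-PAC on $\Theta$ if $\PP(\|\widehat A-A\|\le\phi)\ge1-\delta$ for every $\theta\in\Theta$, every $\mathbf a$ and all admissible noise. The least $N$ for which one exists is $N_\Theta(\phi,\delta)$.
\end{defa}

Only $A$ is estimated, since a change in $\mathbf a$ can be offset by a change in $\mu$. Following \cite{mao}, let $\br_m^q\triangleq\br(m)-\br(q)$. A \emph{selection} $\I$ is a set of pairs $(m,q)$ with $1\le m<q\le N$. It defines
\begin{equation}\label{e:ols}
\bz_m^q\triangleq\begin{bmatrix}\br_m^q\\ \br_{m+1}^{q+1}\end{bmatrix},\qquad
J_\I\triangleq\sum_{(m,q)\in\I}\bz_m^q(\bz_m^q)^\top=\begin{bmatrix}P&Q^\top\\Q&S\end{bmatrix},\qquad
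A_\I\triangleq QP^{-1}.
\end{equation}
Thus $A_\I$ is the least-squares estimator of \cite{mao}. We call $\I$ a \emph{matching} if no index occurs in two of its pairs. No difference in a matching is formally a combination of the others, so none is redundant in the sense of \cite{mao}. We have two objectives:
\begin{description}
\item[O1:] find a selection for which $A_\I$ is consistent;
\item[O2:] determine $N_\Theta(\phi,\delta)$.
\end{description}

Let $\Gamma$ be the covariance of $\bx(k)$, let $\widetilde\bx\triangleq\bx-\E\bx$, and let $C$ be the covariance of $(\bx(k),\bx(k+1))$. We will use
\[
T\triangleq\begin{bmatrix}\Gamma^{-1/2}&0\\-\Sigma^{-1/2}A&\Sigma^{-1/2}\end{bmatrix},\qquad
\bg(m)\triangleq\begin{bmatrix}\Gamma^{-1/2}\widetilde\bx(m)\\ \Sigma^{-1/2}\bff(m)\end{bmatrix},\qquad
\beta\triangleq b\sqrt{\|\Gamma^{-1}\|+(1+\|A\|)^2\|\Sigma^{-1}\|}.
\]
Then $TCT^\top=\Id$, each $\bg(m)$ is standard normal in $\R^{2n}$, and
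\begin{equation}\label{e:white}
\|T\bz_m^q-(\bg(m)-\bg(q))\|\le2\beta .
\end{equation}
For any $2n\times2n$ matrix $J>0$ and $G=TJT^\top$, block multiplication gives
\begin{equation}\label{e:block}
\Sigma^{-1/2}(J_{21}J_{11}^{-1}-A)\Gamma^{1/2}=G_{21}G_{11}^{-1}.
\end{equation}

\section{Model Inference Procedures}
\subsection{Fixed Selections and Second Moments}
Two obstructions are visible in dimension one.

\begin{prop}\label{p:fixed}
Let $n=1$, $\mathbf a=0$ and $b>0$.
\begin{enumerate}
\item Let $0<A<1$ and $\Sigma=1$, and let the $\bw(k)$ be i.i.d.\ uniform on $\{-b,b\}$ and independent of $\bx$. There is $\epsilon_0=\epsilon_0(A,b)>0$ such that $\PP(|A_\I-A|\ge\epsilon_0)\ge\epsilon_0$ for every $N$ and every nonempty selection that is independent of the data.
\item Let $0<\alpha<1$ and $2\sqrt\alpha/(1-\alpha^2)\le b$. Some system with $A=0$ and admissible noise has observations with the same mean and autocovariances as the noiseless system $(A,\Sigma)=(\alpha,1)$.
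\end{enumerate}
\end{prop}
\begin{IEEEproof}Given in Appendix B.\end{IEEEproof}

\begin{rem}[Methods Excluded]
Statement 1) covers the selection rule of \cite{mao} and the naive choice of all pairs. The guarantee in \cite{mao} assumes conditionally centered residuals, whereas here they are correlated with the regressors. Statement 2) excludes every estimator whose limit depends only on the mean and autocovariances, including instrumental variables built from lagged observations.
\end{rem}

\subsection{Determinant Selection}
Algorithm~\ref{alg} keeps the estimator \eqref{e:ols} and changes only the selection. Its loop is Fedorov's exchange method for D-optimal design \cite{fedorov}, and we use the leverage argument by which that method is analyzed in \cite{madan}.

\begin{algorithm}
\caption{Determinant Selection}\label{alg}
\KwIn{$\br(1),\ldots,\br(N+1)$. Put $M=\lceil\ln N\rceil$.}
Choose $2n$ disjoint pairs in turn, each maximizing the distance from $\bz_m^q$ to the span of the earlier choices\;
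Extend them arbitrarily to a matching $\I$ with $M$ pairs\;
\While{replacing a pair of $\I$ by two unused indices multiplies $\det J_\I$ by more than $1+M^{-2}$}{make such a replacement\;}
Return $A_\I$\;
\end{algorithm}

\begin{rem}[Large Residuals]
We have $\det J_\I=\det P\cdot\det(S-QP^{-1}Q^\top)$. The first factor rewards excitation, as usual. The second rewards \emph{large} residuals. Together they spread the selected differences over the boundary of the ellipsoid described next.
\end{rem}

\subsection{Feasibility and Model Error}
The following lemma is a variant of the limit-shape theorems in \cite{goodman,davydov}. We need additive accuracy and many extreme points in each direction, so we prove it.

\begin{lem}\label{l:ext}
Fix $h\ge2$, $\epsilon>0$ and a compact parameter set $\Theta$. For $1\le m\le N+2-h$, let $\bg_h(m)$ be the image of $(\widetilde\bx(m),\ldots,\widetilde\bx(m+h-1))$ under a square matrix, depending only on $\theta$, that makes it standard normal. With high probability, uniformly on $\Theta$:
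\begin{enumerate}
\item $\max_m\|\bg_h(m)\|\le L+\epsilon$;
\item for every unit vector $\bu$, at least $L^3$ indices $m$ satisfy $\bu^\top\bg_h(m)\ge L-\epsilon$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}Given in Appendix C.\end{IEEEproof}

This leads to the answer to O1.

\begin{thm}\label{t:det}
Fix $b\ge0$, $\epsilon>0$ and a compact parameter set $\Theta$. With high probability, uniformly on $\Theta$, the following holds for all admissible noise sequences at once. Algorithm~\ref{alg} stops after $O(\ln^2N\,\ln\ln N)$ replacements, $P$ is invertible, and
\[
\big\|\Sigma^{-1/2}(A_\I-A)\Gamma^{1/2}\big\|_*\le\frac{4n\beta+\epsilon}{\sqrt{2\ln N}}.
\]
\end{thm}
\begin{IEEEproof}Given in Appendix D.\end{IEEEproof}

\section{Sample Complexity}
Theorem~\ref{t:det} concerns a fixed dimension, and its rate is slow. We now show that no estimator is faster, and that the spectral-norm error can be controlled with a number of samples linear in $n$.

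\subsection{Assumptions}
For $K\ge2$ let
\[
\Theta_K\triangleq\Big\{(A,\Sigma):\ \sum_{j\ge0}\|A^j\|\le K,\quad \Id\le\Sigma\le K\Id\Big\}.
\]
The lower bound on $\Sigma$ fixes the unit in which $b$ is measured.

\subsection{One Selection for Each Direction}
For $1\le M\le N/2$ and $\bc\in\R^{2n}$, define the seminorm
\[
W(\bc)\triangleq\max_{\I}\frac1M\sum_{(m,q)\in\I}|\bc^\top\bz_m^q|,
\]
where $\I$ ranges over matchings with $M$ pairs. If $W$ is a norm, choose $\widehat J>0$ with the least $t$ such that
\begin{equation}\label{e:fit}
W(\bc)^2\le\bc^\top\widehat J\bc\le t\,W(\bc)^2\quad\text{for all }\bc,
\end{equation}
and return $\widehat A\triangleq\widehat J_{21}\widehat J_{11}^{-1}$. Otherwise return zero.

\subsection{Upper and Lower Bounds}
\begin{thm}\label{t:sc}
Let $n\ge1$, $b\ge0$, $0<\phi\le\frac1{12}$, $0<\delta\le\frac14$ and $H\triangleq\ln(2^n/\delta)$. There is a constant $\fc_K$, depending only on $K$, such that
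\[
\frac{H}{72\phi^2}\exp\Big(\frac{b^2}{96\phi^2}\Big)-1\ \le\ N_{\Theta_K}(\phi,\delta)\ \le\ \frac{\fc_KH}{\phi^2}\exp\Big(\frac{\fc_Kb^2}{\phi^2}\Big).
\]
The estimator \eqref{e:fit} attains the upper bound for a suitable $M$. The lower bound holds even if $\Sigma=\Id$ and $\mathbf a=\mu=0$ are known and $\bw(k+1)$ is a function of $\bx(k)$ alone.
\end{thm}
\begin{IEEEproof}Given in Appendix E.\end{IEEEproof}

\begin{rem}[Two Regimes]
For $\phi\ge b$ the attack costs only a constant factor. Accuracy $\phi=b/s$ remains attainable for every $s>1$, at the additional cost $e^{\Theta(s^2)}$.
\end{rem}

\section{Exact Sample-Complexity Exponent}
In this section $n$ is fixed, and the model error is measured in an arbitrary matrix norm $\|\cdot\|_\circ$.

\subsection{A Norm on Model Perturbations}
For a nonzero finitely supported sequence $\bc$ in $\R^n$, let $\sigma_\theta(\bc)$ be the standard deviation of $\sum_k\bc_k^\top\bx(k)$. The maximum of this sum over time shifts is about $L\sigma_\theta(\bc)$, and the noise $\bw-\mu$ can move it by at most $b\|\bc\|_1$. For a direction $\vartheta=(\dot A,\dot\Sigma)$ with $\dot\Sigma$ symmetric, we therefore define
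\[
\nu_\theta(\vartheta)\triangleq\sup_{\bc}\frac{|\partial_\vartheta\sigma_\theta(\bc)|}{\|\bc\|_1},
\]
where $\partial_\vartheta$ is the directional derivative in $\theta$. For a compact set $F$ of parameters or directions, let $\rad F$ be the radius of the smallest $\|\cdot\|_\circ$-ball containing their first components. Put
\begin{equation}\label{e:kappa}
\kappa(\theta)\triangleq\max\big\{\rad\{\vartheta_0,\ldots,\vartheta_{n^2}\}:\ \nu_\theta(\vartheta_i-\vartheta_j)\le2\text{ for all }i,j\big\}.
\end{equation}
Appendix G checks that $\nu_\theta$ is a norm and that $\kappa$ is positive and continuous.

\subsection{Coupling of Trajectories}
Comparing extremes gives a necessary condition for several systems to share a record. The next proposition shows that, to first order, the condition is also sufficient.

\begin{prop}\label{p:couple}
Fix $\theta$, numbers $0<b'<b$, and finitely many directions with $\nu_\theta(\vartheta_i-\vartheta_j)\le2b'$ for all $i,j$. For large $N$, one probability space carries a sequence $\br$ and centered stationary trajectories $\bx^{(i)}$ with parameters $\theta+\vartheta_i/L$, all of length $N+1$, such that $\max_i\|\br-\bx^{(i)}\|_\infty\le b$ with high probability.
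\end{prop}
\begin{IEEEproof}Given in Appendix F.\end{IEEEproof}

\begin{rem}[Nonlinear Coupling]
Couplings of stationary processes with an average cost are studied in \cite{gray,ruschendorf}. For Gaussian laws and quadratic cost, a linear map is optimal. To reach the optimum in the supremum norm, we precede a linear map by a nonlinear flow that preserves the Gaussian law. The flow spreads the required displacement evenly over the time steps of each large excursion.
\end{rem}

\subsection{Minimax Model Error}
\begin{thm}\label{t:exact}
Let $\Theta$ be a nonempty compact parameter set that is the closure of its interior, and put $\kappa_\Theta\triangleq\max_\Theta\kappa$. Fix $b>0$ and $0<\delta<1/(n^2+1)$. Let $\phi_N$ be the infimum of the $\phi$ for which some estimator is $(\phi,\delta)$-PAC on $\Theta$ in the norm $\|\cdot\|_\circ$. Then
\[
\lim_{N\to\infty}\sqrt{2\ln N}\,\phi_N=b\kappa_\Theta,
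\qquad\text{and hence}\qquad
\lim_{\phi\to0}\phi^2\ln N_\Theta(\phi,\delta)=\tfrac12b^2\kappa_\Theta^2 .
\]
\end{thm}
\begin{IEEEproof}Given in Appendix G.\end{IEEEproof}

\begin{rem}[Scope]
The estimators in Theorems~\ref{t:sc} and~\ref{t:exact} use $b$, and we do not claim that they are computationally efficient. Some assumption on the tails of $\bff$ is necessary. Two close enough stable systems driven by the same bounded noise stay within $b$ of each other, so an attacker can make them indistinguishable.
\end{rem}

\section{Example}
\subsection{Scalar System}
Take $n=1$ and $\theta=(0,1)$. Differentiating the autocovariances gives
\[
\nu_\theta(\dot A,\dot\Sigma)=\sup_\bc\frac{|\dot A\sum_k\bc_k\bc_{k+1}+\frac12\dot\Sigma\|\bc\|^2|}{\|\bc\|\,\|\bc\|_1}.
\]
The substitution $\bc_k\mapsto(-1)^k\bc_k$ shows that this convex function is even in $\dot\Sigma$. It is therefore smallest at $\dot\Sigma=0$, and
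\[
\frac1{\kappa(\theta)}=\sup_\bc\frac{|\sum_k\bc_k\bc_{k+1}|}{\|\bc\|\,\|\bc\|_1}.
\]
The numerator is at most $\|\bc\|^2$. It is also at most $(\sum_{k\text{ even}}|\bc_k|)(\sum_{k\text{ odd}}|\bc_k|)\le\|\bc\|_1^2/4$. Taking the geometric mean bounds the supremum by $1/2$, while $\bc=(1,2,2,1)$ gives $4/(3\sqrt{10})$. Hence
\[
2\le\kappa(\theta)\le\tfrac34\sqrt{10}<2.38 .
\]
For comparison, driving two systems with the same process noise displaces $\bx(k)$ by $\dot A\bx(k-1)/L$ to first order. That coupling would give only the constant $1$.

\subsection{Efficiency of Determinant Selection}
Take any $n$, $\theta=(0,\Id)$ and the nuclear norm. The same two inequalities give $\nu_\theta(\Id,0)\le1/2$, so the directions $\pm(2\Id,0)$ show that $\kappa(\theta)\ge2n$. Here $\beta=\sqrt2\,b$, and Theorem~\ref{t:det} gives the constant $4\sqrt2\,n$. Let $N\to\infty$ and then shrink a ball $\Theta$ to this $\theta$. In that limit Algorithm~\ref{alg} is within a factor $2\sqrt2$ of the minimax error, in every dimension and without knowing $b$.

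\section{Conclusion}
Selecting the differences after seeing the data makes least squares consistent under arbitrary bounded observation noise. The resulting logarithmic rate is optimal, and we have identified both the order of the sample complexity and its exact exponent.

Two questions remain open: 1) whether the upper bound of Theorem~\ref{t:sc} can be attained in time polynomial in $n$ and $N$, and 2) what replaces $\kappa$ when the attacker cannot see the future.

\section*{Appendix A: Auxiliary Lemmas}
\begin{lem}[Gaussian Decoupling {\cite[Thm.~1]{chen}}]\label{l:dec}
Let $\bg(1),\ldots,\bg(N)$ be jointly Gaussian vectors, each standard normal, whose joint covariance is at most $\Lambda^2\Id$. For measurable $F_m\ge0$,
\[
\E\prod_mF_m(\bg(m))\le\prod_m\big(\E F_m(\bg(m))^{\Lambda^2}\big)^{1/\Lambda^2}.
\]
\end{lem}

\begin{lem}[Dudley's Bound, a case of {\cite[Thm.~8.1.6]{vershynin}}]\label{l:dud}
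Let $X$ be a continuous random process on a subset of $\R^d$ of diameter at most $3$. Suppose that $\E e^{\lambda(X(s)-X(t))}\le e^{\lambda^2v^2\|s-t\|^2}$ for all $s,t$ and real $\lambda$. Then $\sup_{s,t}|X(s)-X(t)|\le\fc v\sqrt{d+\ln(1/\delta)}$ with probability at least $1-\delta$.
\end{lem}

A standard normal vector $\bg\in\R^d$ satisfies $\PP(\|\bg\|>t)=O(t^de^{-t^2/2})$ as $t\to\infty$. By a union bound, for fixed $d$ and $\epsilon>0$, any $O(N)$ such vectors satisfy
\begin{equation}\label{e:max}
\max\|\bg\|\le L+\epsilon\quad\text{with high probability.}
\end{equation}
Finally, the spectral density $(e^{\mathrm i\omega}\Id-A)^{-1}\Sigma(e^{-\mathrm i\omega}\Id-A^\top)^{-1}$ of $\bx$ is positive definite and smooth in $(\theta,\omega)$. Parseval's identity gives the following fact.
\begin{description}
\item[(S)] On a compact parameter set, the covariance matrix of $(\bx(1),\ldots,\bx(h))$, its inverse, and its first two derivatives in $\theta$ are bounded in spectral norm, uniformly in $h$.
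\end{description}

\section*{Appendix B: Proof of Proposition \ref{p:fixed}}
\subsubsection*{\underline{Proof of Statement 1)}}
Condition on $\I$. Let $h(m)\triangleq\br(m+1)-A\br(m)=\bff(m)+\bw(m+1)-A\bw(m)$. For $m<q$,
\[
\E[h(m)\br(m)]=-Ab^2,\qquad \E[h(q)\br(m)]=0,\qquad \E[h(m)\br(q)]=A^{q-m-1}+b^2\mathbf 1_{\{q=m+1\}}\ge0.
\]
Thus $R\triangleq Q-AP=\sum_\I(h(m)-h(q))\br_m^q$ has $\E R\le-2Ab^2|\I|$. Fourth moments are bounded, so Minkowski's inequality gives $B=B(A,b)$ with $(\E R^2)^{1/2}\le B|\I|$ and $\E P\le B|\I|$. By the Paley--Zygmund inequality,
\[
\PP(|R|\ge Ab^2|\I|)\ge(Ab^2/B)^2\triangleq2p.
\]
By Markov's inequality, $\PP(P>B|\I|/p)\le p$. Since $P>0$ almost surely, $|A_\I-A|=|R|/P\ge Ab^2p/B$ with probability at least $p$.

\subsubsection*{\underline{Proof of Statement 2)}}
Take $A=0$ and $\Sigma=(1+\alpha)^{-2}$. With i.i.d.\ uniform signs $s(k)$ independent of $\bx$, put
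\[
\bw(k)=\frac{\sqrt\alpha}{1+\alpha}\sum_{j\ge0}\alpha^j\big(s(k-j)+s(k-j-1)\big).
\]
Then $|\bw(k)|\le2\sqrt\alpha/(1-\alpha^2)\le b$. The observations have mean zero and spectral density
\[
\frac1{(1+\alpha)^2}\Big(1+\frac{\alpha|1+e^{\mathrm i\omega}|^2}{|1-\alpha e^{\mathrm i\omega}|^2}\Big)=\frac1{|1-\alpha e^{\mathrm i\omega}|^2},
\]
which is that of the noiseless system $(\alpha,1)$.

\section*{Appendix C: Proof of Lemma \ref{l:ext}}
Statement 1) is \eqref{e:max}. For 2), compactness gives $\varrho<1$ with $\|A^j\|=O(\varrho^j)$ on $\Theta$, and the whitening matrices are bounded by (S). Let $\ell=\lceil\ln^2N\rceil$. Using $\widetilde\bx(k)=\sum_{j\ge0}A^j\bff(k-1-j)$, write $\bg_h(m)=\bg'(m)+\bg''(m)$, where $\bg''(m)$ collects the terms $\bff(i)$ with $i<m-\ell$. Then $\E\|\bg''(m)\|^2=O(\varrho^{2\ell})$, so $\max_m\|\bg''(m)\|\le\epsilon/4$ with high probability.

Fix a unit vector $\bu$ and let $N$ be large. As $m$ runs over the multiples of $\ell+h$, the variables $\bu^\top\bg'(m)$ are i.i.d.\ centered Gaussians with variance at least $1-1/N$. There are at least $N/(2\ell)$ of them. Each exceeds $L-\epsilon/2$ with probability at least
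\[
\PP(\xi\ge L-\epsilon/3)\ge\frac{e^{\epsilon L/3-\epsilon^2/18}}{3LN}.
\]
The number of exceedances is thus binomial with mean at least $e^{\epsilon L/4}$. By Chernoff's bound, it is below $L^3$ with probability at most $\exp(-e^{\epsilon L/4}/8)$.

Take a union bound over an $L^{-2}$-net of the sphere with at most $(3L^2)^{nh}$ points. Replacing $\bg'$ by $\bg_h$ costs at most $\epsilon/4$. By 1), passing from the net to any unit vector costs at most $(L+\epsilon)/L^2\le\epsilon/4$. This proves 2).

\section*{Appendix D: Proof of Theorem \ref{t:det}}
Let $d=2n$ and let $N$ be large. Work on the event of Lemma~\ref{l:ext} with $\bg_2=\bg$ and tolerance $\epsilon'=\epsilon/(8n)$. This event does not involve $\bw$. Put $R_\pm\triangleq2(L\pm(\beta+\epsilon'))$. By \eqref{e:white}, and by statement 2) of the lemma for $\bu$ and $-\bu$ together with $L^3>2M$:
\begin{enumerate}
\item[(a)] every pair has $\|T\bz_m^q\|\le R_+$;
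\item[(b)] for every unit $\bu$ and every matching with at most $M$ pairs, two unused indices give $|\bu^\top T\bz_m^q|\ge R_-$.
\end{enumerate}

\subsubsection*{\underline{Feasibility and Termination}}
In line 1 of the algorithm, let $\bc$ be a unit vector orthogonal to the earlier choices. Apply (b) in the direction of $T^{-\top}\bc$, whose squared norm is $\bc^\top C\bc$. It shows that each of the $d$ distances is at least $R_-\lambda_{\min}(C)^{1/2}$. So initially $\det J_\I\ge(R_-^2\lambda_{\min}(C))^d>0$. By (a), $\det J_\I\le(MR_+^2\|C\|)^d$ at all times. Hence $J_\I$ stays positive definite, and there are $O(M^2\ln M)$ replacements.

\subsubsection*{\underline{Model Error}}
Let $G=TJ_\I T^\top$ at termination. Let $\lambda$ be its least eigenvalue, with unit eigenvector $\bu$. The numbers $\zeta^\top G^{-1}\zeta$, over the $M$ selected vectors $\zeta=T\bz_m^q$, sum to $d$. Choose one with $\zeta^\top G^{-1}\zeta\le d/M$, and let $\zeta'$ be the whitened difference supplied by (b) for $\bu$. The stopping rule gives
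\begin{align*}
1+M^{-2}&\ge\frac{\det(G-\zeta\zeta^\top+\zeta'\zeta'^\top)}{\det G}
=(1-\zeta^\top G^{-1}\zeta)(1+\zeta'^\top G^{-1}\zeta')+(\zeta^\top G^{-1}\zeta')^2\\
&\ge\Big(1-\frac dM\Big)\Big(1+\frac{R_-^2}{\lambda}\Big).
\end{align*}
Thus $R_-^2/\lambda\le(d+1/M)/(M-d)$. Since $\tr G\le MR_+^2$ and $M\ge L^2/2$,
\[
\frac{\tr(G-\lambda\Id)}\lambda\le\frac{R_+^2}{R_-^2}\,\frac{dM+1}{M-d}-d=\frac{4d(\beta+\epsilon')}L+O(L^{-2}).
\]
Factor $G-\lambda\Id=YY^\top$, and let $Y_1,Y_2$ be the two row blocks of $Y$. Then
\[
\|G_{21}\|_*=\|Y_2Y_1^\top\|_*\le\|Y_1\|_{\mathrm F}\|Y_2\|_{\mathrm F}\le\tfrac12\tr(G-\lambda\Id).
\]
As $G_{11}\ge\lambda\Id$, we get $\|G_{21}G_{11}^{-1}\|_*\le4n(\beta+\epsilon')/L+O(L^{-2})$. Now apply \eqref{e:block}.

\section*{Appendix E: Proof of Theorem \ref{t:sc}}
\subsubsection*{\underline{Upper Bound}}
On $\Theta_K$ we have $\Gamma\ge\Id$ and $\beta\le2Kb$, and the spectral density of $\bx$ is at most $K^3\Id$. The joint covariance of $\bg(1),\ldots,\bg(N)$ is therefore at most $\Lambda^2\Id$ with $\Lambda^2=2K^3$. Set
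\[
\epsilon\triangleq\frac{\phi}{7\sqrt K},\qquad \tau_0\triangleq\frac{4Kb}\epsilon,\qquad p_0\triangleq\PP(\xi>\tau_0),\qquad
N\triangleq\Big\lceil\frac{\fc_1\Lambda^2H}{p_0^2\epsilon^2}\Big\rceil,\qquad M\triangleq\lfloor p_0N\rfloor,
\]
where $\fc_1$ is a large universal constant. Since $1/p_0\le\fc e^{\tau_0^2}$, this $N$ obeys the stated bound. Let $p=M/N\in[p_0/2,p_0]$, and define $\tau\ge\tau_0$ by $\PP(\xi>\tau)=p$.

For a unit vector $\bu$, let $U(\bu)$ be the mean of the $M$ largest values of $\bu^\top\bg(m)$. Then $U(\bu)=\min_tF_\bu(t)$, where
\[
F_\bu(t)\triangleq t+\frac1M\sum_{m=1}^N(\bu^\top\bg(m)-t)_+,\qquad
F(t)\triangleq\E F_\bu(t)=t+\frac{\E(\xi-t)_+}p .
\]
Both functions are convex. The minimum of $F$ is $F_*\triangleq F(\tau)=\E[\xi\mid\xi>\tau]\ge\max\{\tau_0,\frac12\}$.

Consider $X(\bu,t)\triangleq p(F_\bu(t)-F(t))$ for unit $\bu$ and $|t-\tau|\le1$. It is an average of $N$ centered terms. For two indices at distance $s$, the uncentered terms differ by at most $|(\bu-\bu')^\top\bg(m)|+|t-t'|$. The centered differences $Y_m$ therefore satisfy $\E e^{\lambda Y_m}\le e^{\fc\lambda^2s^2}$, and Lemma~\ref{l:dec} gives
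\[
\E e^{\lambda(X(\bu,t)-X(\bu',t'))}\le e^{\fc\lambda^2\Lambda^2s^2/N}.
\]
The same argument applies to a single $X(\bu,t)$, with $s=1$, because $(\bu^\top\bg-t)_+\le|\bu^\top\bg|+1$. By Lemma~\ref{l:dud}, with probability at least $1-\delta$,
\begin{equation}\label{e:unif}
\sup_{\|\bu\|=1,\ |t-\tau|\le1}|F_\bu(t)-F(t)|\le\frac{\fc\Lambda}p\sqrt{\frac HN}\le\frac\epsilon4 .
\end{equation}

We have $F'(t)=1-\PP(\xi>t)/\PP(\xi>\tau)$. Since $\tau\ge0$ and the normal tail is log-concave, $|F'(\tau\pm s)|\ge\PP(|\xi|\le s)$ for $s\ge0$. Hence $F(\tau\pm1)-F_*\ge\int_0^1\PP(|\xi|\le s)\,ds>\frac13$. On the event \eqref{e:unif}, each $F_\bu$ thus attains its minimum in $[\tau-1,\tau+1]$, and $|U(\bu)-F_*|\le\epsilon/4$.

Without noise, $W(T^\top\bu)$ would equal $U(\bu)+U(-\bu)$. By \eqref{e:white}, the noise changes it by at most $2\beta$. As $\epsilon/4+\beta\le\epsilon F_*$, we obtain
\[
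(1-\epsilon)\sqrt{\bc^\top C\bc}\le\frac{W(\bc)}{2F_*}\le(1+\epsilon)\sqrt{\bc^\top C\bc}\quad\text{for all }\bc.
\]
So a multiple of $C$ satisfies \eqref{e:fit} with $t=\rho^2$, where $\rho=(1+\epsilon)/(1-\epsilon)$. It follows that $G=T\widehat JT^\top$ has condition number at most $\rho^4$. Since $\|G_{21}\|\le\frac12(\lambda_{\max}(G)-\lambda_{\min}(G))$ and $\epsilon\le\frac1{10}$,
\[
\|G_{21}G_{11}^{-1}\|\le\tfrac12(\rho^4-1)\le7\epsilon .
\]
By \eqref{e:block}, $\|\widehat A-A\|\le7\sqrt K\epsilon=\phi$.

\subsubsection*{\underline{Lower Bound}}
Let $\Delta=6\phi\le\frac12$. Let $V$ be a maximal subset of the unit ball of $\R^n$ that contains $0$ and has pairwise distances above $\frac13$. Comparing volumes gives $|V|\ge3^n\ge2^n+1$. For $\bv\in V$ put $A_\bv=\Delta\bv\be_1^\top$, where $\be_1$ is the first coordinate vector. Then $(A_\bv,\Id)\in\Theta_K$.

Let $\psi$ be the projection of $\R$ onto $[-b/\Delta,b/\Delta]$, and let $x_1(k)=\be_1^\top\bx(k)$. The noise $\bw(k+1)=-\Delta\bv\,\psi(x_1(k))$ is admissible, and it gives
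\[
\br(k+1)=\Delta\bv\,\big(x_1(k)-\psi(x_1(k))\big)+\bff(k).
\]
Let $\PP_\bv$ be the law of $(\bx(0),\br(1),\ldots,\br(N+1))$. Under $\PP_0$ these vectors are i.i.d.\ standard normal. Under $\PP_\bv$, the state $\bx(k)$ is recovered recursively from $\bx(0),\br(1),\ldots,\br(k)$. Its covariance is $\Id+\Delta^2\gamma\bv\bv^\top$, where $\gamma=\operatorname{Var}x_1(k)=(1-\Delta^2v_1^2)^{-1}\le\frac43$. Put $s=\Delta^2\gamma\|\bv\|^2\le\frac13$. The chain rule and the bound $\E(|\xi|-t)_+^2\le e^{-t^2/2}$, valid for $t\ge0$, give
\begin{equation}\label{e:kl}
\mathrm{KL}(\PP_\bv\|\PP_0)\le\frac{s-\ln(1+s)}2+\frac{N+1}2\Delta^2\gamma\,e^{-b^2/(2\gamma\Delta^2)}
\le\frac1{36}+24(N+1)\phi^2e^{-b^2/(96\phi^2)}.
\end{equation}

Suppose that $\widehat A$ is $(\phi,\delta)$-PAC. The events $\mathcal E_\bv=\{\|\widehat A-A_\bv\|\le\phi\}$ are disjoint, and $\PP_\bv(\mathcal E_\bv)\ge1-\delta$. So some $\bv\ne0$ has $\PP_0(\mathcal E_\bv)\le\delta2^{-n}$. By data processing and $H\ge3\ln2$,
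\[
\mathrm{KL}(\PP_\bv\|\PP_0)\ge(1-\delta)H-\ln2\ge\tfrac5{12}H\ge\tfrac13H+\tfrac1{36}.
\]
Comparison with \eqref{e:kl} proves the lower bound.

\section*{Appendix F: Proof of Proposition \ref{p:couple}}
Vectors here lie in $(\R^n)^{N+1}$, and vector remainders are measured in $\|\cdot\|_\infty$. Constants in $O(\cdot)$ depend only on $\theta$, $b'$ and the $\vartheta_i$. Those in $O_\eta(\cdot)$ may also depend on a number $\eta\in(0,1)$, which is fixed at the end.

Let $\CC$ and $\CC_i$ be the covariances of the trajectory under $\theta$ and $\theta+\vartheta_i/L$, and let $D_i=\partial_{\vartheta_i}\CC$. The $(k,l)$ blocks of $\CC$ and $D_i$ are $O(\varrho^{|k-l|})$ for some $\varrho<1$. By the Markov property and (S), $\CC^{-1}$ is block tridiagonal with bounded blocks. All these matrices are therefore bounded operators for $\|\cdot\|_\infty$, uniformly in $N$.

We construct every $\bx^{(i)}$ from one sample $\bx\sim\mathcal N(0,\CC)$, and write $\by=\CC^{-1}\bx$. In Steps 1--4, $i$ is fixed and $D=D_i$.

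\subsubsection*{\underline{Step 1: A Linear Map}}
The matrix $B\triangleq\CC^{1/2}(\CC^{-1/2}\CC_i\CC^{-1/2})^{1/2}\CC^{-1/2}$ satisfies $B\CC B^\top=\CC_i$. By (S), $\|\CC_i-\CC-D/L\|=O(L^{-2})$. Expanding the square root gives
\begin{equation}\label{e:B}
B=\Id+\frac{D\CC^{-1}}{2L}+E,\qquad\|E\|=O(L^{-2}).
\end{equation}

\subsubsection*{\underline{Step 2: Time Windows}}
Choose a finitely supported $\chi:\mathbb Z\to[0,1]$ such that
\[
|\chi(k+1)-\chi(k)|\le\eta,\qquad \sum_k\chi(k)\le(1+\eta)Z,\qquad\text{where } Z\triangleq\sum_k\chi(k)^2>0 .
\]
A trapezoid with a long plateau has these properties. Let $G_j\triangleq\diag(\chi(k-j)\Id_n)_{k=1}^{N+1}$. The index $j$ runs over the $N+O_\eta(1)$ integers with $G_j\ne0$. Define
\[
\bc^j\triangleq G_j\by,\qquad \widetilde D\triangleq Z^{-1}\sum_jG_jDG_j .
\]
The $(k,l)$ block of $D-\widetilde D$ is $D_{kl}$ times $Z^{-1}\sum_j\chi(k-j)(\chi(k-j)-\chi(l-j))$. This factor is at most $2\eta|k-l|$ in absolute value. Summing over block rows and columns gives $\|D-\widetilde D\|=O(\eta)$. By \eqref{e:max}, with high probability,
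\begin{equation}\label{e:rest}
\|(D-\widetilde D)\by\|_\infty=O(\eta L).
\end{equation}

In the same way, $\|\CC G_j-G_j\CC\|=O(\eta)$. The matrix $Y=\CC^{1/2}G_j-G_j\CC^{1/2}$ solves $\CC^{1/2}Y+Y\CC^{1/2}=\CC G_j-G_j\CC$. Hence
\[
Y=\int_0^\infty e^{-s\CC^{1/2}}(\CC G_j-G_j\CC)e^{-s\CC^{1/2}}ds,\qquad\|Y\|=O(\eta).
\]
So $\CC^{1/2}G_j\CC^{-1/2}=G_j+Y\CC^{-1/2}$ has norm at most $1+O(\eta)$, and its rank is $O_\eta(1)$. It maps the standard normal vector $\CC^{-1/2}\bx$ to a vector of norm $\sigma_\theta(\bc^j)$. Apply \eqref{e:max} to the projections of $\CC^{-1/2}\bx$ onto the row spaces of these matrices. With high probability,
\begin{equation}\label{e:sig}
\max_j\sigma_\theta(\bc^j)\le(1+O(\eta))L .
\end{equation}

\subsubsection*{\underline{Step 3: A Rotation in Each Window}}
Let $\mathbb W_j=\{1\le k\le N+1:\chi(k-j)>0\}$, and let $D^{(j)}$ be the corresponding principal submatrix of $D$. On vectors $\bc$ supported in $\mathbb W_j$, define the smooth functions
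\begin{gather*}
\fq(\bc)\triangleq\tfrac12\bc^\top D\bc,\qquad
s_j(\bc)\triangleq\sum_{k\in\mathbb W_j}\sqrt{1+\|\bc_k\|^2},\qquad
\bt_j(\bc)\triangleq\fq(\bc)\frac{\nabla s_j(\bc)}{s_j(\bc)},\\
\be_j(\bc)\triangleq\bt_j(\bc)-\tfrac12D^{(j)}\bc,\qquad
\Omega_j(\bc)\triangleq\frac{\be_j(\bc)\bc^\top-\bc\,\be_j(\bc)^\top}{1+\|\bc\|^2}.
\end{gather*}
We have $s_j\ge\max\{1,\|\bc\|_1\}$, $\|\nabla s_j\|_\infty\le1$ and $\|\nabla^2s_j\|\le1$. Thus $\bt_j$ and $\be_j$ are $O_\eta(\|\bc\|)$, and their derivatives are $O_\eta(1+\|\bc\|)$. Consequently $\Omega_j$ and its first derivatives are $O_\eta(1)$.

The vector $\be_j$ is nearly orthogonal to $\bc$. Indeed, $s_j-\bc^\top\nabla s_j=\sum_{k\in\mathbb W_j}(1+\|\bc_k\|^2)^{-1/2}=O_\eta(1)$, so
\[
\bc^\top\be_j=\fq\,\frac{\bc^\top\nabla s_j-s_j}{s_j}=O_\eta(\|\bc\|).
\]
Therefore
\begin{equation}\label{e:rot}
\Omega_j(\bc)\bc=\be_j-\frac{\be_j+\bc\,(\bc^\top\be_j)}{1+\|\bc\|^2}=\be_j(\bc)+O_\eta(1).
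\end{equation}

\subsubsection*{\underline{Step 4: A Flow That Preserves the Law}}
Put $\lambda=\sqrt L$. Regard $\by$ and $\bc^j$ as linear functions of $\bx$, and define
\[
\Omega(\bx)\triangleq Z^{-1}\sum_jG_j\Omega_j(\bc^j/\lambda)G_j,\qquad
\bu(\bx)\triangleq\Omega(\bx)\by-\dv\Omega(\bx),
\]
where the divergence of a matrix is taken row by row. If $p$ is the density of $\mathcal N(0,\CC)$, then $\nabla p=-p\by$, so $p\bu=-\dv(p\Omega)$. Since $\Omega$ is antisymmetric, $\dv(p\bu)=0$. This way of producing density-preserving fields is familiar from nonreversible sampling \cite{ma}.

Each row of $\Omega$ has $O_\eta(1)$ entries that are not identically zero, and these entries and their partial derivatives are $O_\eta(1)$. Hence $\dv\Omega=O_\eta(1)$ and $\bu(\bx)=O_\eta(1+\|\bx\|_\infty)$. The flow $\Phi_t$ of the smooth field $\bu$ therefore exists for all times. By Liouville's theorem it preserves $\mathcal N(0,\CC)$. Thus
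\[
\bx^{(i)}\triangleq B\,\Phi_{1/L}(\bx)
\]
has exactly the law $\mathcal N(0,\CC_i)$.

Apply \eqref{e:rot} at $\bc^j/\lambda$ and multiply by $\lambda$. Uniformly in $\bx$,
\begin{equation}\label{e:u}
\bu(\bx)=\bv(\bx)-\tfrac12\widetilde D\by+O_\eta(\lambda),\qquad
\bv(\bx)\triangleq Z^{-1}\sum_jG_j\,\lambda\bt_j(\bc^j/\lambda).
\end{equation}
With high probability $\|\bx\|_\infty=O(L)$. On that event, Gr\"onwall's inequality gives $\Phi_t(\bx)=\bx+O_\eta(1)$ for $0\le t\le1/L$. On a $\|\cdot\|_\infty$-ball of radius $O(L)$ about the origin, $\bv$ is Lipschitz with constant $O_\eta(1+L/\lambda)=O_\eta(\lambda)$. So $\bu(\Phi_t(\bx))$ also equals the right-hand side of \eqref{e:u}, evaluated at the starting point $\bx$. Integration gives
\[
\Phi_{1/L}(\bx)=\bx+\frac1L\Big(\bv(\bx)-\tfrac12\widetilde D\by\Big)+O_\eta(1/\lambda).
\]
Since $\Phi_{1/L}(\bx)\sim\mathcal N(0,\CC)$, \eqref{e:max} gives $E\,\Phi_{1/L}(\bx)=O(1/L)$ with high probability. Using \eqref{e:B} and then \eqref{e:rest},
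\begin{equation}\label{e:xi}
\bx^{(i)}=\bx+\frac{\bv(\bx)}L+\frac{(D-\widetilde D)\by}{2L}+O_\eta(1/\lambda)
=\bx+\frac{\bv(\bx)}L+O(\eta)+O_\eta(1/\lambda).
\end{equation}

\subsubsection*{\underline{Step 5: The Common Record}}
Restore the index $i$. Because $\fq_i$ is quadratic,
\[
\bv_i(\bx)=Z^{-1}\sum_j\fq_i(\bc^j)\,G_j\mathbf d^j,\qquad
\mathbf d^j\triangleq\frac{\nabla s_j(\bc^j/\lambda)}{\lambda\,s_j(\bc^j/\lambda)},\qquad
\|\mathbf d^j\|_\infty\|\bc^j\|_1\le1 .
\]
The vectors $\mathbf d^j$ do not depend on $i$. Also $\fq_i=\sigma_\theta\,\partial_{\vartheta_i}\sigma_\theta$. By hypothesis, the numbers $\fq_i(\bc)$ thus lie within $b'\sigma_\theta(\bc)\|\bc\|_1$ of their midrange $\bar\fq(\bc)\triangleq\frac12(\max_i\fq_i(\bc)+\min_i\fq_i(\bc))$. Put
\[
\br\triangleq\bx+\frac1{LZ}\sum_j\bar\fq(\bc^j)\,G_j\mathbf d^j .
\]
By \eqref{e:xi}, \eqref{e:sig} and $\sum_k\chi(k)\le(1+\eta)Z$, with high probability,
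\[
\max_i\|\br-\bx^{(i)}\|_\infty\le\frac{(1+\eta)b'}L\max_j\sigma_\theta(\bc^j)+O(\eta)+O_\eta(1/\lambda)
\le b'+O(\eta)+O_\eta(1/\lambda).
\]
Fix $\eta$ so small that $b'+O(\eta)<b$, and let $N\to\infty$.

\section*{Appendix G: Proof of Theorem \ref{t:exact}}
By (S) and $\|\bc\|\le\|\bc\|_1$, the functions $\theta\mapsto\partial_\vartheta\sigma_\theta(\bc)/\|\bc\|_1$ are locally bounded and locally Lipschitz, uniformly in $\bc$ and in unit directions $\vartheta$. So $\nu_\theta$ is a finite seminorm that is continuous in $\theta$. The parameter is a smooth function of $C$, namely
\begin{equation}\label{e:inv}
A=C_{21}C_{11}^{-1},\qquad\Sigma=C_{22}-C_{21}C_{11}^{-1}C_{12}.
\end{equation}
If $\nu_\theta(\vartheta)=0$, then $\partial_\vartheta C=0$ and hence $\vartheta=0$. Thus $\nu_\theta$ is a norm, and $\nu_{\theta'}/\nu_\theta\to1$ uniformly as $\theta'\to\theta$. By translation invariance and homogeneity, the maximum in \eqref{e:kappa} is attained, positive and continuous.

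\subsubsection*{\underline{Upper Bound}}
For $\bc$ supported in $\{0,\ldots,h-1\}$, define
\[
R(\bc)\triangleq\frac12\max_{1\le m<q\le N+2-h}\Big|\sum_k\bc_k^\top\br_{m+k}^{q+k}\Big|.
\]
The noise changes $R(\bc)$ by at most $b\|\bc\|_1$. On the event of Lemma~\ref{l:ext}, its noiseless value is within $\epsilon\sigma_\theta(\bc)\le\epsilon\|\Gamma\|^{1/2}\|\bc\|_1$ of $L\sigma_\theta(\bc)$. So for each fixed $h$, with high probability, uniformly over $\Theta$ and the noise,
\begin{equation}\label{e:test}
|R(\bc)-L\sigma_\theta(\bc)|\le(b+1/h)\|\bc\|_1\quad\text{for all such }\bc.
\end{equation}
This remains true for $h=h_N\to\infty$ slowly enough.

Let $\widehat\Theta$ be the compact set of parameters in $\Theta$ that satisfy \eqref{e:test}. As in set-membership estimation \cite{milanese}, return the center of a smallest ball containing their system matrices, or zero if $\widehat\Theta$ is empty. With high probability the error is at most $\rad\widehat\Theta$. It suffices to show that $\limsup L\rad\widehat\Theta\le b\kappa_\Theta$ along every sequence of records with $\widehat\Theta\ne\emptyset$.

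By Helly's theorem for balls in $\R^{n^2}$ and compactness, there are $\theta_0,\ldots,\theta_{n^2}\in\widehat\Theta$ with the same radius as $\widehat\Theta$. By \eqref{e:test},
\begin{equation}\label{e:pair}
L|\sigma_{\theta_i}(\bc)-\sigma_{\theta_j}(\bc)|\le2(b+1/h_N)\|\bc\|_1 .
\end{equation}
Sequences $\bc$ of length two, together with \eqref{e:inv}, show that $\theta_i-\theta_0=O(1/L)$. Every subsequence thus has a further subsequence on which $\theta_0\to\theta_*\in\Theta$ and $L(\theta_i-\theta_0)\to\vartheta_i$. By stationarity, \eqref{e:pair} eventually applies to each finitely supported $\bc$. Passing to the limit gives $\nu_{\theta_*}(\vartheta_i-\vartheta_j)\le2b$. Hence $L\rad\widehat\Theta\to\rad\{\vartheta_i\}\le b\kappa(\theta_*)$ on that subsequence, as required.

\subsubsection*{\underline{Lower Bound}}
Fix an interior point $\theta\in\Theta$ and $0<b'<b$. Choose $\vartheta_0,\ldots,\vartheta_{n^2}$ with pairwise $\nu_\theta$-distances at most $2b'$ and radius $b'\kappa(\theta)$. For large $N$, the parameters $(A_i,\Sigma_i)=\theta+\vartheta_i/L$ lie in $\Theta$. Take $\br$ and $\bx^{(i)}$ from Proposition~\ref{p:couple}. For system $i$, use the noise $\br-\bx^{(i)}$ if its supremum norm is at most $b$, and zero otherwise. This noise is admissible.

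If $\widehat A$ is $(\phi,\delta)$-PAC, then $\PP(\|\widehat A(\br)-A_i\|_\circ>\phi)\le\delta+o(1)$ for each $i$, where $o(1)$ does not depend on the estimator. Since $(n^2+1)\delta<1$, for large $N$ some outcome has $\widehat A(\br)$ within $\phi$ of every $A_i$. Therefore $\phi\ge b'\kappa(\theta)/L$. Let $b'\uparrow b$, and use the continuity of $\kappa$ and the density of the interior of $\Theta$. This gives $\liminf L\phi_N\ge b\kappa_\Theta$.

The second limit in the theorem follows from the first, because $\phi_N$ is positive and nonincreasing.

\begin{thebibliography}{99}
\bibitem{mao} Y. Mao, N. Hovakimyan, P. Voulgaris, and L. Sha, ``Finite-time model inference from a single noisy trajectory,'' arXiv:2010.06616, 2020.
\bibitem{simchowitz18} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. COLT}, 2018.
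\bibitem{jedra} Y. Jedra and A. Proutiere, ``Finite-time identification of stable linear systems: Optimality of the least-squares estimator,'' in \emph{Proc. IEEE CDC}, 2020.
\bibitem{zhang} Y. Zhang, X. Zhang, J. Liu, and N. Li, ``Sample efficient algorithms for linear system identification under noisy observations,'' arXiv:2504.09057, 2025.
\bibitem{lyu} X. Lyu, J. Kang, and L. Li, ``Statistical inference for high-dimensional vector autoregression with measurement error,'' arXiv:2009.08011, 2020.
\bibitem{griliches} Z. Griliches and J. A. Hausman, ``Errors in variables in panel data,'' \emph{J. Econometrics}, vol. 31, 1986.
\bibitem{simchowitz19} M. Simchowitz, R. Boczar, and B. Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' in \emph{Proc. COLT}, 2019.
\bibitem{yalcin} B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, ``Exact recovery for system identification with more corrupt data than clean data,'' preprint, 2023.
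\bibitem{kim} J. Kim and J. Lavaei, ``Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes,'' arXiv:2603.27586, 2026.
\bibitem{liu} Z. Liu and P.-L. Loh, ``Robust W-GAN-based estimation under Wasserstein contamination,'' arXiv:2101.07969, 2021.
\bibitem{chao} P. Chao and E. Dobriban, ``Minimax statistical estimation under Wasserstein contamination,'' arXiv:2308.01853, 2023.
\bibitem{goodman} V. Goodman, ``Characteristics of normal samples,'' \emph{Ann. Probab.}, vol. 16, 1988.
\bibitem{davydov} Y. Davydov and V. Paulauskas, ``On the asymptotic of convex hulls of Gaussian fields,'' arXiv:1210.5590, 2012.
\bibitem{wald} A. Wald, ``The fitting of straight lines if both variables are subject to error,'' \emph{Ann. Math. Statist.}, vol. 11, 1940.
\bibitem{chamberlain} G. Chamberlain, ``Asymptotic efficiency in semi-parametric models with censoring,'' \emph{J. Econometrics}, vol. 32, 1986.
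\bibitem{titterington} D. M. Titterington, ``Estimation of correlation coefficients by ellipsoidal trimming,'' \emph{Appl. Statist.}, vol. 27, 1978.
\bibitem{wang} H. Wang, M. Yang, and J. Stufken, ``Information-based optimal subdata selection for big data linear regression,'' \emph{J. Amer. Statist. Assoc.}, vol. 114, 2019.
\bibitem{fedorov} V. V. Fedorov, \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem{madan} V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, ``Combinatorial algorithms for optimal design,'' in \emph{Proc. COLT}, 2019.
\bibitem{gray} R. M. Gray, D. L. Neuhoff, and P. C. Shields, ``A generalization of Ornstein's $\bar d$ distance with applications to information theory,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{ruschendorf} L. R\"uschendorf and T. Sei, ``On optimal stationary couplings between stationary processes,'' arXiv:1108.4086, 2011.
\bibitem{chen} W.-K. Chen, N. Dafnis, and G. Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol. 280, 2015.
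\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{ma} Y.-A. Ma, T. Chen, and E. B. Fox, ``A complete recipe for stochastic gradient MCMC,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{milanese} M. Milanese and A. Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: An overview,'' \emph{Automatica}, vol. 27, 1991.
\end{thebibliography}
\end{document}
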